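\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\title{Mediation analysis without an outcome model: minimax rates for a Gaussian mediator trajectory measured at sparse Poisson times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a mediator is a latent trajectory seen through a few noisy measurements, direct and indirect effects are usually estimated by specifying how the trajectory enters the hazard. The answer can depend heavily on this choice. We determine what it costs to make no such choice. In addition to the usual causal assumptions, we assume Gaussian trajectories with a common covariance, normal errors, and visits at Poisson times of fixed intensity.
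For every known trajectory distribution, of finite or infinite rank, counterfactual survival beyond the measurement period has the same minimax rate exponent under an arbitrary outcome mechanism as under a linear proportional hazards model. In both cases, root-$n$ estimation is possible exactly when the difference of the mean trajectories lies in the range of the covariance operator. Events may terminate the measurements.
When the means and the covariance are unknown and no events occur during the measurement period, a single estimator attains the minimax rate $n^{-(s+r)/4}$ for all $0\le r<s\le1$. Here $s$ measures the regularity of the mean difference and $r$ that of the linear projection of the outcome, with $r=0$ leaving the outcome unrestricted. The lower bound already holds in a proportional hazards model with two random effects.
For Brownian trajectories with a smooth nonlinear mean difference, a polynomial rate needs polynomially many visits under a fixed schedule. With random visits, a maximum of order $\log n/\log\log n$ per person is necessary and sufficient.
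\end{abstract}

\section{Introduction}
Many preventive interventions are thought to act through a risk factor that changes over time, such as body weight. Trials record the risk factor with error at a small number of visits and follow the participants until the onset of disease. Such data are commonly analysed with a joint model, in which a Gaussian process describes the true trajectory and a chosen functional of it enters the hazard \citep{Henderson2000}. This functional is called the association structure. No single choice is appropriate in general \citep{Oppong2026}, and recent work makes the effect of a given functional more flexible \citep{Rustand2026}.

Causal mediation analysis divides the effect of the intervention into natural direct and indirect effects \citep{Robins1992,Pearl2001}. It has been developed for functional mediators \citep{Lindquist2012,Zeng2023} and for joint models \citep{Zheng2022,Niu2026}. \citet{Valtanen2025} allowed in addition for an ordinal treatment-dependent confounder. All these methods estimate the effects through a model for the outcome given the trajectory.

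There are reasons to expect that such a model is indispensable. Nonparametric regression on a function typically converges more slowly than any power of the sample size, even when the function is fully observed \citep{Mas2012}. Normal measurement error leads to logarithmic rates already in one dimension \citep{Fan1991}. The standard methods for regression on curves therefore use structure such as linearity \citep{Yao2005,Cai2006}. Weighting by the density ratio of the mediator avoids an outcome model \citep{Huber2014}, but here the ratio is a nonlinear function of a trajectory that cannot be recovered for any individual.

Nonlinear functions can sometimes be estimated without bias from a random number of noisy observations. Examples are the Poisson estimator of the exponential of an integral \citep{Beskos2006} and the kernel methods of \citet{Cesa2010}. The Poisson estimator is our starting point, but it does not suffice. Its second moment grows exponentially with the squared norm of the coefficient function of the log density ratio, and for a process as simple as Brownian motion this norm is typically infinite.

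In this study, we show that for Gaussian trajectories and Poisson visits the outcome model can nevertheless be dropped with no loss in the exponent of the rate. We prove this for every known trajectory distribution, and over classes of unknown distributions when no events occur during the measurement period. The estimator assigns a power of an auxiliary variable to each scale of the coefficient function, forms the Poisson estimator, and truncates the resulting power series. The truncation resembles the sparse tensor construction of \citet{Smolyak1963}, and its analysis borrows the idea of complex interpolation \citep{Calderon1964,Bergh1984}. Range and source conditions of the kind we obtain are familiar from other inverse problems \citep{Vaart1991,Bennett2023}. To our knowledge, minimax rates with an unrestricted outcome and a sparsely measured mediator of infinite rank have not been obtained before.

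Section \ref{sec_motivation} describes the motivating analysis. Section \ref{sec_methods} gives the estimands, the assumptions and the weights. Section \ref{sec_results} states the results, and Section \ref{sec_discussion} discusses their limitations. The proofs are in the appendices.

\section{Motivation}\label{sec_motivation}
\citet{Valtanen2025} asked how much of the effect of a lifestyle intervention in the Finnish Diabetes Prevention Study was mediated by weight reduction. The estimated total effect was 1.6 diabetes-free years over 15 years. The indirect effect was 0.97 years when the hazard depended on the cumulative change in body mass index over the first three years. It was 0.31 years when the hazard depended on the current change. By comparison, varying the sensitivity parameter for treatment-dependent confounding over its whole range moved either estimate by less than 0.17 years.

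The association structure thus mattered about four times as much as the unidentified part of the causal model. Both structures could also be wrong, since the risk might depend on peak weight, on the time spent above a threshold or on weight cycling. The indirect effect is defined without reference to any such structure. We ask how accurately it can be estimated without one, and how the visits should be arranged for that purpose.

\section{Methods}\label{sec_methods}

\subsection{Causal estimands}
Let $A\in\{a^*,a\}$ be the treatment and $U$ a treatment-dependent confounder with finitely many levels. Time is scaled so that the mediator is measured during $[0,1]$. The mediator $M$ is the continuous trajectory that an individual would follow on $[0,1]$ if remaining event-free. Let $\widetilde T$ be the event time and $T=\min\{\widetilde T,t_{\max}\}$, where $t_{\max}>1$. With subscripts denoting counterfactuals, the direct and indirect effects on the restricted mean survival time (RMST) are
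\[
DE=\E\,T_{a,M_{a^*}}-\E\,T_{a^*},\qquad IE=\E\,T_{a}-\E\,T_{a,M_{a^*}}.
\]
Everything is conditional on one stratum of the baseline covariates.

\subsection{Causal model}
We use the structural equations
\[
U=f_U(A,\varepsilon_U),\qquad M=f_M(A,U,R_0,\varepsilon_M),\qquad \widetilde T=f_T(A,U,M,R_0,\varepsilon_T),
\]
where $A$, $R_0$ and the three errors are independent. The latent confounder $R_0=M(0)$ is the true pre-treatment level of the mediator. It plays the role of the shared random intercept of \citet{Valtanen2025}. Conditioning on $\varepsilon_U$, and noting that $R_0$ is part of the trajectory, gives their representation
\begin{equation}\label{eq_id}
\begin{aligned}
\E\,T_{a,M_{a^*}}&=\sum_{u,u'}\Pr(U_a=u,U_{a^*}=u')\,\tau(u,u'),\\
\tau(u,u')&=\int\E(T\mid A=a,U=u,M=m)\Pr(\mathrm dm\mid A=a^*,U=u').
\end{aligned}
\end{equation}
Under monotonicity, the joint probabilities are identified for binary $U$ \citep{Tchetgen2014}, and up to one sensitivity parameter for trichotomous $U$ \citep{Valtanen2025}. They are then Lipschitz functions of observable proportions. A rate for the terms $\tau(u,u')$ therefore carries over to $DE$ and $IE$, uniformly in the sensitivity parameter.

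We fix $(u,u')$ and write $\tau=\tau(u,u')$. Let $P$ and $Q$ be the distributions of $M$ in the groups $(a,u)$ and $(a^*,u')$. We observe $n$ independent individuals from each group and make three assumptions.
\begin{enumerate}
\item $M=\mu+X$ under $P$ and $M=\mu+\delta+X$ under $Q$, where $X$ is a centred Gaussian process with continuous paths. Positivity holds, that is, $Q\ll P$.
\item In each group, $\Pr(\widetilde T>t\mid M)$ depends only on the trajectory up to time $\min\{t,1\}$.
\item The visit times $t_i$ form a Poisson process whose intensity measure $\Lambda$ is finite, has support $[0,1]$ and is the same in both groups. The readings are $x_i=M(t_i)+\epsilon_i$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. The times and errors are independent of each other and of $(M,\widetilde T)$. Visits after $\widetilde T$ are not recorded.
\end{enumerate}
We call any conditional distribution of $\widetilde T$ that satisfies assumption 2 an \emph{outcome mechanism}. It need not be continuous in the trajectory. The expected number of visits $\Lambda([0,1])$ is fixed and may be arbitrarily small.

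\subsection{Identification by weighting}
Let $Y=y(\widetilde T)$, where $y$ is non-decreasing with values in $[0,1]$, vanishes on $[0,1]$ and is not constant on $(1,\infty)$. Let $F(m)=\E(Y\mid M=m)$ in group $P$. Our basic target is
\[
\psi=\E_QF(M).
\]
If $Y=I(\widetilde T>t)$ with $t>1$, this is a counterfactual survival probability. If $Y=(T-1)^+/(t_{\max}-1)$, then $(t_{\max}-1)\psi$ is the part of $\tau$ that accrues after the measurement period. The remaining part is treated in Section \ref{sec_rmst}.

Write $\ip hm=\int hm\dd\Lambda$. Let $\|\cdot\|$ be the norm of $L^2(\Lambda)$ and $\|\cdot\|_2$ the root mean square of a random variable in group $P$. The covariance operator $C$ of $X$ on $L^2(\Lambda)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with orthonormal eigenfunctions $\phi_j$. The scores $Z_j=\lambda_j^{-1/2}\ip{\phi_j}{M-\mu}$ are independent and standard normal under $P$. They determine $M$, because $\Lambda$ has full support.

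Put $d_j=\E_QZ_j$. By the Cameron--Martin theorem \citep[Section 2.4]{Bogachev1998}, positivity means that $\delta=\sum_jd_j\lambda_j^{1/2}\phi_j$ with $d^2=\sum_jd_j^2<\infty$, and then
\begin{equation}\label{eq_weight}
\psi=\E_P\big(Ye^{\xi-d^2/2}\big),\qquad \xi=\sum_jd_jZ_j.
\end{equation}
The weight in \eqref{eq_weight} is not observed. How well it can be replaced depends on
\[
J_s=\sum_jd_j^2\lambda_j^{-s},\qquad 0\le s\le1.
\]
We always have $J_0<\infty$. Finiteness for larger $s$ means that the groups differ less in the fine details of the trajectory. In particular, $J_1<\infty$ if and only if $\delta=Ch$ for some $h\in L^2(\Lambda)$.

We say that $\psi$ is \emph{estimable at rate} $\rho_n$ over a class of models if some estimators $\hat\psi_n$ satisfy
\[
\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup\ \Pr(|\hat\psi_n-\psi|>c\rho_n)=0,
\]
where the supremum is over the class. The rate is \emph{minimax} if no rate $o(\rho_n)$ is attainable. The \emph{exponent} of the class is the supremum of those $\gamma\in[0,1/2]$ for which the rate $n^{-\gamma}$ is attainable.

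Our benchmark is the \emph{linear proportional hazards class}. Its hazard is zero on $[0,1]$ and $\exp\ip b{M-\mu}$ afterwards, where $b\in L^2(\Lambda)$ is unknown and $\Var\ip bM\le1$. The link and the baseline hazard are known.

\subsection{Estimation}
For a real or complex function $h\in L^2(\Lambda)$, the product over all visits, recorded or not, satisfies
\begin{equation}\label{eq_poisson}
\E\Big[\prod_i\{1+h(t_i)x_i\}\,\Big|\,M,\widetilde T\Big]=\exp\ip hM.
\end{equation}
This is the Poisson estimator. To use it when $J_1=\infty$, let $h(z)$ be a polynomial in a complex variable $z$ whose coefficients are real functions in $L^2(\Lambda)$. Let $\nu(z)$ be a polynomial with real coefficients, used for centring. Define
\[
\zeta(z)=\ip{h(z)}M-\nu(z),\qquad
\Pi(z)=e^{-\nu(z)}\prod_i\{1+h(z)(t_i)\,x_i\}=\sum_{k\ge0}\Pi_kz^k.
\]
The \emph{truncated product weight} is $w_\ell=\Pi_0+\dots+\Pi_\ell$. It is computed by multiplying power series modulo $z^{\ell+1}$. The product $Yw_\ell$ is always observed, since $Y=0$ whenever a visit is lost to the event.

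\begin{lemma}\label{lem_weight}
Let $v\ge\sup_t\E_PM(t)^2+\sigma^2$ and $0<q_0<1<q_1$. Suppose that
\[
\|h(z)\|^2\le\frac1{16v}\quad\text{for }|z|=q_0,\qquad
\|\zeta(z)\|_2\le\omega\quad\text{for }|z|\le q_1.
\]
Then, in group $P$ and with $c_\omega=2\exp(\omega+2\omega^2)$,
\[
\|w_\ell\|_2\le\frac{c_\omega q_0^{-\ell}}{1-q_0},\qquad
\E\big|\E(w_\ell\mid M,\widetilde T)-e^{\zeta(1)}\big|\le\frac{c_\omega q_1^{-\ell}}{q_1-1}.
\]
\end{lemma}

We will give high powers of $z$ to the rough components of $h$. The truncation then discards products of several rough components, which add much variance and little signal. Neither bound involves the outcome mechanism.

\section{Results}\label{sec_results}

\subsection{Known trajectory distribution}
We first isolate the cost of leaving the outcome unspecified.

\begin{theorem}\label{thm_known}
Suppose that assumptions 1--3 hold and that $P$, $Q$, $\Lambda$ and $\sigma$ are known. Let $0<s\le1$.
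\begin{enumerate}
\item[(a)] If $J_s<\infty$, then $\psi$ is estimable at rate $n^{-s/2}$ over all outcome mechanisms.
\item[(b)] If $\psi$ is estimable at rate $n^{-s/2}$ over the linear proportional hazards class, then $J_{s'}<\infty$ for all $s'<s$. If $s=1$, then also $J_1<\infty$.
\end{enumerate}
Hence both classes have the exponent $\frac12\sup\{s\in[0,1]:J_s<\infty\}$. In either class, root-$n$ estimation is possible if and only if $\delta$ lies in the range of $C$.
\end{theorem}

There is no condition on the decay or the spacing of the eigenvalues. An analyst who is told the link, the baseline hazard and the linearity of the association cannot improve the exponent.

All lower bounds in this paper use pairs of models with the same event time distribution in each group. When $U$ is constant, they are therefore also lower bounds for $DE$ and $IE$.

\subsection{Restricted mean survival time and unknown means}\label{sec_rmst}
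For $0<t\le1$, let $J_s(B;t)$ denote $J_s$ computed on $[0,t]$ with a function $B$ in place of $\delta$. It is infinite if the shift by $B$ violates positivity.

\begin{corollary}\label{cor_rmst}
Suppose that assumptions 1--3 hold, that $C$, $\Lambda$ and $\sigma$ are known, and that $0<s<1$. Then $\tau$ is estimable at rate $n^{-s/2}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The means are known, $\sup_tJ_s(\delta;t)<\infty$, and the outcome mechanisms are arbitrary.
\item[(b)] The two means are combinations, with unknown coefficients in a known ball, of known linearly independent functions $B_1,\dots,B_L$ with $\sup_tJ_s(B_k;t)<\infty$. On $[0,1]$, each group has a hazard that depends only on the past trajectory and is bounded by a fixed constant $H$. The mechanisms are otherwise arbitrary.
\end{enumerate}
\end{corollary}

In case (b) the event causes informative drop-out, which is corrected without modelling it.

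As an example, let $X$ be standard Brownian motion, let $\Lambda$ have constant intensity $\lambda$, and let $\delta$ be twice continuously differentiable with $\delta(0)=0$. On $[0,t]$ we have $\lambda_j=\lambda/\omega_j^2$, where $\omega_j=(j-\frac12)\pi/t$, and
\[
d_j=\sqrt{\frac2t}\int_0^t\delta'(u)\cos(\omega_ju)\dd u
=\frac{\sqrt{2/t}}{\omega_j}\Big\{(-1)^{j-1}\delta'(t)-\int_0^t\delta''(u)\sin(\omega_ju)\dd u\Big\}.
\]
Thus $J_s(\delta;t)\le c\,t^{1-2s}\sum_jj^{2s-2}$, which is bounded in $t$ for every $s<1/2$. If $\delta'(1)\ne0$, the Riemann--Lebesgue lemma gives $J_{1/2}=\infty$. The exponent for both $\psi$ and $\tau$ is then exactly $1/4$, with or without the linear proportional hazards model.

\subsection{Unknown mean and covariance functions}\label{sec_unknown}
We now leave $\mu$, $\delta$ and $C$ unspecified. Fix a continuous kernel $\kappa$ with $\kappa(t,t)\le1$ whose reproducing kernel Hilbert space $\HH$ is dense in the continuous functions on $[0,1]$. One example is $\kappa(t,t')=e^{-|t-t'|}$. With $\kappa_t=\kappa(t,\cdot)$, define the smoothed trajectory $V=\int\kappa_tM(t)\,\Lambda(\mathrm dt)$, so that $\ip hV_\HH=\ip hM$.

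Let $\Sigma$ be the covariance operator of $V$ on $\HH$, with positive eigenvalues $\bar\lambda_j$ and orthonormal eigenvectors $e_j$. Put
\[
\bar Z_j=\bar\lambda_j^{-1/2}\ip{e_j}{M-\mu},\qquad
\bar d_j=\E_Q\bar Z_j,\qquad f_j=\Cov_Q(F(M),\bar Z_j).
\]
For fixed $\Lambda$, $\sigma$ and $\Gamma\ge1$, let $\mathcal M(s,r,\Gamma)$ consist of the models satisfying assumptions 1--3 in which no events occur in $[0,1]$, $\sup_t\E M(t)^2\le\Gamma$ in both groups, and
\begin{equation}\label{eq_class}
\sum_j\bar d_j^{\,2}\bar\lambda_j^{-s}\le\Gamma,\qquad
\sum_jf_j^2\bar\lambda_j^{-r}\le\Gamma.
\end{equation}
The second condition concerns only the linear projection of $F$. For $r=0$ it always holds, by Bessel's inequality. As there are no early events, $\tau=1+(t_{\max}-1)\psi$ when $Y=(T-1)^+/(t_{\max}-1)$.

The estimator has three steps.
\begin{enumerate}
\item Use half of each group. Let $\hat V_P$ and $\hat V_Q$ be the group averages of $\sum_ix_i\kappa_{t_i}$, and put $\hat D=\hat V_Q-\hat V_P$. Average $\sum_{i\ne k}x_ix_k\,\kappa_{t_i}\otimes\kappa_{t_k}$ over group $P$ and subtract $\hat V_P\otimes\hat V_P$. Let $\hat\Sigma$ be the positive part of the result.
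\item Put $\bar b=\lfloor\frac14\log n\rfloor$, $p=\lceil\frac14\log\log n\rceil$ and $\ell=\lceil\frac12\log n\rceil$. Compute the ridge solutions $g_b=(\hat\Sigma+e^{-2b})^{-1}\hat D$ for $0\le b\le\bar b$, and set $g_{-1}=0$. Define
\[
h(z)=z^p\sum_{b=0}^{\bar b}(g_b-g_{b-1})z^b,\qquad \nu(z)=\ip{h(z)}{\hat V_P}_\HH.
\]
\item Average $Yw_\ell$ over the other half of group $P$. Multiply the average by $\exp\{-\frac12\ip{g_{\bar b}}{\hat\Sigma g_{\bar b}}_\HH\}$ to obtain $\hat\psi_n$.
\end{enumerate}
None of $s$, $r$, $\Gamma$, $\Lambda$ or $\sigma$ is used.

\begin{theorem}\label{thm_unknown}
For all $0\le r<s\le1$ and $\Gamma\ge1$, the minimax rate for $\psi$ over $\mathcal M(s,r,\Gamma)$ is $n^{-(s+r)/4}$, and $\hat\psi_n$ attains it. The same rate is minimax over the subclass in which $X$ has rank two and the outcome mechanism belongs to the linear proportional hazards class.
\end{theorem}

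In particular, the rate with a completely unrestricted dependence on the trajectory is $n^{-s/4}$. Over these classes, neither infinite rank nor an unknown association structure slows the worst-case rate.

\subsection{Choice of the visit schedule}
The conclusions above depend on the way in which the visits are randomised.

\begin{theorem}\label{thm_design}
Let $X$ be standard Brownian motion. Let $\delta$ be twice continuously differentiable and not linear, with $\delta(0)=0$. Replace the Poisson visits in assumption 3 by another scheme. There is $c>0$, depending only on $\delta$ and $y$, such that the following hold for all $K\ge1$.
\begin{enumerate}
\item[(a)] Suppose that everyone is measured at the same $K$ times. Then two outcome mechanisms give the same distribution of the data and values of $\psi$ that differ by at least $c/K$.
\item[(b)] Suppose that everyone has at most $K$ visits, whose times may be randomised and may depend on the person's earlier readings. Then the same holds with a difference of at least $(cK^{-3/2})^{K+1}$.
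\end{enumerate}
\end{theorem}

A rate $n^{-\gamma}$ with $\gamma>0$ thus needs $K$ of order at least $n^\gamma$ under a fixed schedule. Under any scheme in (b), it needs $K\ge\{2\gamma/3-o(1)\}\log n/\log\log n$.

The latter order is also sufficient. The probability that any of the $2n$ Poisson schedules has more than $K$ visits is at most $2n\Lambda([0,1])^K/K!$. This tends to zero for $K=\lceil2\log n/\log\log n\rceil$. Capping the visits at this number therefore preserves all the rates above, including the polynomial rate in the Brownian example.

\section{Discussion}\label{sec_discussion}
We studied mediation through a latent trajectory when its effect on the outcome is left unspecified. With Gaussian trajectories and Poisson visits, the effects can be estimated at polynomial rates under a regularity condition on the difference of the mean trajectories. In the settings of Theorems \ref{thm_known} and \ref{thm_unknown}, a linear proportional hazards model does not improve the exponent. A model that specifies the association up to finitely many coefficients may give a faster rate, at the risk illustrated in Section \ref{sec_motivation}.

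The results have several limitations. First, the weights rely on normality and on a common covariance in the two groups. Second, the results concern rates. The constants can be large, the weights can be negative, and we have not studied performance at the sample sizes of typical trials. Third, we allow events during the measurement period only when the covariance is known. We have not determined the rate when the covariance is unknown and events also terminate the measurements. Fourth, the causal interpretation still requires the cross-world assumptions behind \eqref{eq_id}.

The method does not apply to a trial with scheduled annual visits. Theorem \ref{thm_design} shows that under a fixed schedule some dependence on the association structure can be unavoidable, whatever the sample size. The practical implication concerns design: under our assumptions, randomising both the number and the timing of the measurements removes this dependence without increasing their expected number.

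\appendix

\section{Proof of Lemma \ref{lem_weight}}
For a Poisson process with finite intensity measure $\pi$ and an integrable complex function $u$, conditioning on the number of points gives $\E\prod(1+u)=\exp\int u\dd\pi$. Given $(M,\widetilde T)$, the pairs $(t_i,x_i)$ form a Poisson process. Taking $u=h(t)x$ proves \eqref{eq_poisson}. Taking $u=|1+h(t)x|^2-1$ gives
\begin{equation}\label{eq_second}
\E\big(|\Pi(z)|^2\mid M,\widetilde T\big)=\exp\Big\{2\operatorname{Re}\zeta(z)+\int|h(z)|^2(M^2+\sigma^2)\dd\Lambda\Big\}.
\end{equation}

Let $|z|=q_0$. Apply Jensen's inequality to the probability measure proportional to $|h(z)|^2\dd\Lambda$, and use $M^2\le2\mu^2+2X^2$. This gives
\[
\E\exp\Big\{2\int|h(z)|^2(M^2+\sigma^2)\dd\Lambda\Big\}
\le\sup_t\E\exp\frac{M(t)^2+\sigma^2}{8v}\le e^{1/4}\sqrt2<2.
\]
The variable $\operatorname{Re}\zeta(z)$ is normal with second moment at most $\omega^2$, so $\E e^{4\operatorname{Re}\zeta(z)}\le e^{4\omega+8\omega^2}$. By \eqref{eq_second} and the Cauchy--Schwarz inequality, $\|\Pi(z)\|_2\le c_\omega$. Cauchy's coefficient formula and Minkowski's inequality now give $\|\Pi_k\|_2\le c_\omega q_0^{-k}$. Summing over $k\le\ell$ proves the first bound.

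By \eqref{eq_poisson} and Fubini's theorem on the circle $|z|=q_0$, the variable $E_k=\E(\Pi_k\mid M,\widetilde T)$ is the $k$th Taylor coefficient of the entire function $e^{\zeta(z)}$. On $|z|=q_1$ we have $\E|e^{\zeta(z)}|\le e^{\omega+\omega^2/2}\le c_\omega$. Hence $\E|E_k|\le c_\omega q_1^{-k}$. Summing over $k>\ell$ proves the second bound. \qed

\section{Proof of Theorem \ref{thm_known}}\label{app_known}

\subsubsection*{Upper bound for $s<1$}
Let $b_j=\max\{0,\lceil\frac12\log(1/\lambda_j)\rceil\}$. Then $\lambda_j^{-1}\le e^{2b_j}\le c_1\lambda_j^{-1}$, where $c_1=\max\{e^2,\lambda_1\}$. Take
\[
h(z)=z^p\sum_{\lambda_j\ge1/n}d_j\lambda_j^{-1/2}\phi_jz^{b_j},\qquad
\nu(z)=\ip{h(z)}\mu,\qquad q_0=e^{s-1},\quad q_1=e^s.
\]
The sum is finite, and $\zeta(z)=z^p\sum_{\lambda_j\ge1/n}d_jZ_jz^{b_j}$. By orthogonality,
\[
\|h(z)\|^2\le q_0^{2p}J_s\quad(|z|=q_0),\qquad
\|\zeta(z)\|_2^2\le q_1^{2p}c_1^sJ_s\quad(|z|\le q_1).
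\]
Fix an integer $p\ge0$ with $q_0^{2p}J_s\le1/(16v)$. Lemma \ref{lem_weight} then applies with $\omega$ independent of $n$.

Let $\ell=\lceil\frac12\log n\rceil$. The average of $Yw_\ell$ over group $P$ has standard deviation $O(n^{-1/2}q_0^{-\ell})=O(n^{-s/2})$. Its mean is within $O(q_1^{-\ell})=O(n^{-s/2})$ of $\E_P(Ye^{\zeta(1)})$. Moreover,
\[
\|\zeta(1)-\xi\|_2^2=\sum_{\lambda_j<1/n}d_j^2\le J_sn^{-s}.
\]
For normal variables $\zeta,\zeta'$ with bounded second moments,
\begin{equation}\label{eq_lip}
\E|e^\zeta-e^{\zeta'}|\le\|e^\zeta+e^{\zeta'}\|_2\,\|\zeta-\zeta'\|_2=O(\|\zeta-\zeta'\|_2).
\end{equation}
By \eqref{eq_weight}, the average multiplied by $e^{-d^2/2}$ therefore estimates $\psi$ with mean absolute error $O(n^{-s/2})$. Since $\lambda_1\le v\Lambda([0,1])$ and $d^2\le\lambda_1^sJ_s$, the constant depends only on $s$ and on upper bounds for $J_s$, $v$ and $\Lambda([0,1])$.

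\subsubsection*{Upper bound for $s=1$}
Now $\xi=\ip hX$ with $h\in L^2(\Lambda)$, and we may assume $h\ne0$. The product in \eqref{eq_poisson} can have infinite variance, so we first recentre it. Split the visits by fair coin tosses into two independent Poisson processes with intensity $\Lambda/2$.

Divide $[0,1]$ into $k$ equal intervals. Let $\mathcal A$ be the event that each contains at least $k$ visits of the first process. It has positive probability and is independent of $(M,\widetilde T)$. On $\mathcal A$, let $\hat X$ equal, on each interval, the average of $x_i-\mu(t_i)$ over those visits. Given their times, $X-\hat X$ is a centred Gaussian process with variance at most
\[
\sup_{|t-t'|\le1/k}\Var\{X(t)-X(t')\}+\sigma^2/k.
\]
Fix $k$ so that this is at most $1/(16\|h\|^2)$. With the product taken over the second process, put
\[
w=\frac{I(\mathcal A)}{\Pr(\mathcal A)}\,e^{\ip h{\hat X}}\prod_i\big[1+2h(t_i)\{x_i-\mu(t_i)-\hat X(t_i)\}\big].
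\]
Condition on $(M,\widetilde T)$ and on the first process. The calculations for \eqref{eq_poisson} and \eqref{eq_second} give $\E(w\mid M,\widetilde T)=e^\xi$ and
\[
\E w^2=\Pr(\mathcal A)^{-2}\,\E\Big[I(\mathcal A)\exp\Big\{2\xi+2\int h^2\{(X-\hat X)^2+\sigma^2\}\dd\Lambda\Big\}\Big].
\]
By Jensen's inequality, $\E[I(\mathcal A)\exp\{4\int h^2(X-\hat X)^2\dd\Lambda\}]\le\sqrt2$. So $\E w^2<\infty$ by the Cauchy--Schwarz inequality. The average of $e^{-d^2/2}Yw$ is unbiased for $\psi$ and has variance $O(1/n)$, uniformly over the mechanisms.

\subsubsection*{Two facts for the lower bounds}
Suppose that two distributions of the data have Kullback--Leibler divergence at most $c$ and values of $\psi$ that are $\Delta$ apart. Then any estimator errs by at least $\Delta/2$ with probability at least $e^{-c}/4$ under one of them \citep[Theorem 2.2]{Tsybakov2009}. Hence estimability at rate $\rho_n$ forces $\Delta=O(\rho_n)$ along any sequence of pairs with bounded divergence.

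Next, let the hazard be zero on $[0,1]$ and $e^x$ afterwards. The mean of $Y$ is then $\bar y(x)=\E\,y(1+Ee^{-x})$, where $E$ is standard exponential. Differentiating the exponential density gives $\bar y'(x)=\E\{y(1+Ee^{-x})(1-E)\}$. This is continuous and at most one in absolute value. It is negative, because $y$ is non-decreasing and not constant. For standard normal $Z$ and any $\alpha_0$, there is thus $c>0$ such that
\begin{equation}\label{eq_sep}
\big|\E\,\bar y\{\beta(Z+\alpha)\}-\E\,\bar y\{\beta(Z-\alpha)\}\big|\ge c\alpha\beta,
\qquad 0\le\alpha\le\alpha_0,\quad 0\le\beta\le1.
\end{equation}
In all constructions below, no events occur in $[0,1]$, and the event time in group $Q$ is $1+E$ independently of $M$.

\subsubsection*{Lower bound}
If $C$ has finite rank, then $J_1<\infty$ and there is nothing to prove. Otherwise, let $(\theta_j)$ be a finitely supported sequence with
\begin{equation}\label{eq_theta}
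\sum_j\theta_j^2\le1,\qquad \sum_j\theta_j^2\lambda_j\le1/n,\qquad \sum_j\theta_jd_j\ge0.
\end{equation}
Add one new coordinate, with $\lambda_j\le1/n$ and $\theta_jd_j\ge0$, to make the sum of squares equal to one. The second sum is then at most $2/n$, and $\alpha=\sum_j\theta_jd_j\le d$ has not decreased.

Put $Z=\sum_j\theta_jZ_j$ and consider the hazards $e^Z$ and $e^{-Z}$ in group $P$. Both belong to the linear proportional hazards class. Under $Q$ we have $Z\sim N(\alpha,1)$, so by \eqref{eq_sep} their values of $\psi$ differ by at least $c\alpha$.

Revealing the log hazard $\eta=\pm Z$ can only increase the divergence. The distribution of $(\eta,\widetilde T)$ is the same in both models. Given these variables and the visit times, the readings are normal with means $\mu(t_i)\pm\eta\,k(t_i)$, where $k=\sum_j\theta_j\lambda_j^{1/2}\phi_j$. Their covariance matrix is common to both models and is at least $\sigma^2I$. The divergence per individual is therefore at most
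\[
2\sigma^{-2}\,\E\sum_ik(t_i)^2=2\sigma^{-2}\sum_j\theta_j^2\lambda_j\le\frac4{n\sigma^2}.
\]
Estimability at rate $n^{-s/2}$ thus implies $\sum_j\theta_jd_j=O(n^{-s/2})$, uniformly over \eqref{eq_theta}.

Take $\theta$ to be a unit vector proportional to $d_j$ on a finite subset of $\{j:\lambda_j\le1/n\}$. This gives $\sum_{\lambda_j\le1/n}d_j^2=O(n^{-s})$. Summing over dyadic ranges of $\lambda_j$ shows that $J_{s'}<\infty$ for all $s'<s$.

Finally, let $s=1$ and $J^{(m)}=\sum_{j\le m}d_j^2/\lambda_j>0$. Take $\theta_j=(nJ^{(m)})^{-1/2}d_j/\lambda_j$ for $j\le m$. This satisfies \eqref{eq_theta} for large $n$, and $\sum_j\theta_jd_j=(J^{(m)}/n)^{1/2}$. Hence $J^{(m)}$ is bounded in $m$, and $J_1<\infty$. \qed

\section{Proof of Corollary \ref{cor_rmst}}
(a) Let $S(t\mid m)$ be the conditional survival function in group $P$. With $Y=(T-1)^+/(t_{\max}-1)$,
\[
\tau=\int_0^1\E_QS(t\mid M)\dd t+(t_{\max}-1)\psi.
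\]
By assumption 2, $\E_QS(t\mid M)$ has the form \eqref{eq_weight} for the period $[0,t]$ and the outcome $I(\widetilde T>t)$. The first estimator of Appendix \ref{app_known} applies to it, with mean absolute error $O(n^{-s/2})$ uniformly in $t$. Average these estimators over $t=1/n,2/n,\dots,1$. The integrand is monotone, so the discretisation error is at most $1/n$.

(b) Write the mean of one group as $B^\top\beta$, where $B=(B_1,\dots,B_L)^\top$. Using the eigenpairs of the period $[0,t]$, define
\[
g_t=\sum_{\lambda_j\ge1/n}\lambda_j^{-1}\ip B{\phi_j}\phi_j,\qquad
\xi_t=\sum_j\lambda_j^{-1}\ip B{\phi_j}\ip{\phi_j}X,\qquad G_t=\ip{g_t}{B^\top},
\]
with $g_t=0$ outside $[0,t]$. Uniformly in $t$,
\[
\|g_t\|^2=O(n^{1-s}),\qquad \|\ip{g_t}X-\xi_t\|_2=O(n^{-s/2}).
\]
Since $\Cov\{\xi_t,X(u)\}=B(u)$ for $u\le t$, the vector $\xi_t$ is the conditional expectation of $\xi_1$ given the trajectory up to time $t$. Each $G_t$ is positive semidefinite. As $n\to\infty$, $G_1$ converges to $\Var\xi_1$, which is positive definite by linear independence.

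Let $T^\circ=\min\{\widetilde T,1\}$ and $N=\sum_ig_{T^\circ}(t_i)x_i$. Then $N$ is observed, and
\[
\E(N-G_{T^\circ}\beta\mid M,\widetilde T)=\ip{g_{T^\circ}}X.
\]
The second moment of $N-G_{T^\circ}\beta$ is $O(n^{1-s})$, because $\E\sup_tX(t)^2<\infty$. To bound its mean, let $\pi(t\mid M)\le H$ be the conditional density of $\widetilde T$ on $[0,1]$. Then
\[
\E\ip{g_{T^\circ}}X=\int_0^1\E\{\ip{g_t}X\,\pi(t\mid M)\}\dd t+\E\{\ip{g_1}X\Pr(\widetilde T>1\mid M)\}.
\]
Replacing $\ip{g_t}X$ by $\xi_t$ changes this by $O(n^{-s/2})$. We may then replace $\xi_t$ by $\xi_1$, since $\pi(t\mid M)$ depends only on the past. The result is $\E\xi_1=0$.

On half of the group, let $\hat\beta=(\sum G_{T^\circ})^{-1}\sum N$, with sums over individuals. As $\Pr(\widetilde T>1)\ge e^{-H}$, the average of $G_{T^\circ}$ has a bounded inverse with probability tending to one. Hence $\hat\beta-\beta=O_p(n^{-s/2})$ uniformly. Project $\hat\beta$ on the known ball, do the same in the other group, and let $\varepsilon$ be the larger of the two errors.

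Apply the estimator of (a) to the other half, with the estimated means. On each period, $d_j$ is replaced by $\hat d_j$ and $Z_j$ by $Z_j+u_j$. Here $\sum_j\{(\hat d_j-d_j)^2+u_j^2\}=O(\varepsilon^2)$, and $\sum_j\hat d_j^{\,2}\lambda_j^{-s}$ is bounded, both uniformly in $t$. Conditionally on the first half, Lemma \ref{lem_weight} therefore applies with fixed $p$ and $\omega$. Also
\[
\|\zeta(1)-\hat d^{\,2}/2-(\xi-d^2/2)\|_2=O(n^{-s/2}+\varepsilon),
\]
and \eqref{eq_lip} completes the proof. \qed

\section{Proof of Theorem \ref{thm_unknown}}

\subsubsection*{The first step}
Since $\HH$ is dense, the $\bar Z_j$ span the same Gaussian space as the $Z_j$. Hence $\xi=\sum_j\bar d_j\bar Z_j$, and $D=\E_QV-\E_PV$ equals $\sum_j\bar d_j\bar\lambda_j^{1/2}e_j$. The eigenvalues, and so $\|\xi\|_2$, are bounded over the class.

Conditioning on the number of visits shows that the two sums in step 1 have conditional means $V$ and $V\otimes V$ given $M$. Their norms are at most $\sum_i|x_i|$ and $(\sum_i|x_i|)^2$, which have uniformly bounded second moments. Taking the positive part does not increase the Hilbert--Schmidt distance to $\Sigma$. Therefore
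\[
\|\hat V_P-\E_PV\|_\HH+\|\hat D-D\|_\HH+\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}\le c_0n^{-1/2}
\]
with probability arbitrarily close to one, uniformly, if $c_0$ is large. We condition on first-step data satisfying this inequality. The symbol $\lesssim$ hides constants that may depend on $c_0$ and the class.

\subsubsection*{The ridge solutions}
Let $\rho=e^{-2b}\in[n^{-1/2},1]$ and $g^\circ=(\Sigma+\rho)^{-1}D$. By \eqref{eq_class},
\[
\|g^\circ\|_\HH^2=\sum_j\frac{\bar d_j^{\,2}\bar\lambda_j}{(\bar\lambda_j+\rho)^2}\le\Gamma\rho^{s-1},\qquad
\|\ip{g^\circ}X-\xi\|_2^2=\sum_j\frac{\bar d_j^{\,2}\rho^2}{(\bar\lambda_j+\rho)^2}\le\Gamma\rho^s.
\]
The difference $\Delta=g_b-g^\circ$ satisfies
\[
(\hat\Sigma+\rho)\Delta=\hat D-D-(\hat\Sigma-\Sigma)g^\circ,
\]
and the right side has norm $\lesssim\rho^{(1+s)/2}$. So $\|\Delta\|_\HH\lesssim\rho^{(s-1)/2}$, and
\[
\ip\Delta{\Sigma\Delta}_\HH\le\ip\Delta{(\hat\Sigma+\rho)\Delta}_\HH+\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}\|\Delta\|_\HH^2\lesssim\rho^s.
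\]
Put $\zeta_b=\ip{g_b}{V-\hat V_P}_\HH$. Its mean is $\lesssim\rho^{(1+s)/2}$ in absolute value. Also $\Sigma g_b-D=\hat D-D-(\hat\Sigma-\Sigma)g_b-\rho g_b$. We conclude that
\begin{equation}\label{eq_ridge}
\|g_b\|_\HH\lesssim e^{(1-s)b},\qquad
\|\zeta_b-\xi\|_2\lesssim e^{-sb},\qquad
\|\Sigma g_b-D\|_\HH\lesssim e^{-(1+s)b}.
\end{equation}

\subsubsection*{The weights}
Fix $0<\eta<(s-r)/2$, and put $q_0=e^{s-\eta-1}$ and $q_1=e^{s-\eta}$. These radii are used only in the analysis. By \eqref{eq_ridge} and $\|h\|^2\le\Lambda([0,1])\|h\|_\HH^2$,
\[
\begin{aligned}
\|h(z)\|&\lesssim q_0^p\sum_be^{-\eta b}\to0 &&(|z|=q_0),\\
\|\zeta(z)\|_2&\lesssim q_1^p\sum_be^{-\eta b}\lesssim(\log n)^{1/4} &&(|z|\le q_1).
\end{aligned}
\]
For large $n$, Lemma \ref{lem_weight} thus applies with $c_\omega=n^{o(1)}$. Since $\zeta(1)=\zeta_{\bar b}$, the average of $Yw_\ell$ estimates $\E_P(Ye^{\zeta_{\bar b}})$ with mean absolute error at most
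\[
n^{-(s-\eta)/2+o(1)}=o(n^{-(s+r)/4}).
\]

\subsubsection*{The remaining bias}
From now on, write $g=g_{\bar b}$ and $\rho=e^{-2\bar b}\asymp n^{-1/2}$. Define
\[
\tilde\psi=\E_P\big[Y\exp\{\ip gX-\tfrac12\ip g{\Sigma g}_\HH\}\big]\in[0,1].
\]
The factor in step 3 is at most one. Multiplying $\E_P(Ye^{\zeta_{\bar b}})$ by it gives $\tilde\psi e^x$, where
\[
|x|\lesssim n^{-1/2}(\|g\|_\HH+\|g\|_\HH^2)\lesssim\rho^s.
\]

Let $u_j=\bar\lambda_j^{1/2}\ip g{e_j}_\HH-\bar d_j$. By \eqref{eq_ridge}, $|u|^2=\sum_ju_j^2\lesssim\rho^s$ and $\sum_j\bar\lambda_ju_j^2\lesssim\rho^{1+s}$. Changing the measure from $P$ to $Q$ gives
\[
\tilde\psi=\E_Q\Big[F(M)\exp\Big\{\sum_ju_j(\bar Z_j-\bar d_j)-\tfrac12|u|^2\Big\}\Big]
=\psi+\sum_jf_ju_j+O(|u|^2).
\]
For the last step, the exponential minus $1+\sum_ju_j(\bar Z_j-\bar d_j)$ has second moment $e^{|u|^2}-1-|u|^2$ under $Q$. By \eqref{eq_class} and the Cauchy--Schwarz and H\"older inequalities,
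\[
\Big(\sum_jf_ju_j\Big)^2\le\Gamma\sum_j\bar\lambda_j^ru_j^2
\le\Gamma|u|^{2(1-r)}\Big(\sum_j\bar\lambda_ju_j^2\Big)^r\lesssim\rho^{s+r}.
\]
As $\rho^s\le\rho^{(s+r)/2}\asymp n^{-(s+r)/4}$, the upper bound follows.

\subsubsection*{Lower bound}
The map $m\mapsto\int\kappa_tm(t)\,\Lambda(\mathrm dt)$ is injective on continuous functions. We can therefore choose continuous $\varphi$ and $\tilde\varphi$ that vanish at zero and have orthonormal images in $\HH$. Put $\rho=n^{-1/2}$, $\alpha=\rho^{s/2}/3$ and $\beta=\rho^{r/2}/3$. For $\theta=\pm1$ and independent standard normal $Z$ and $Z'$, let
\[
\mu=0,\qquad X=\sqrt\rho\,\{(Z+\theta Z')\varphi+Z'\tilde\varphi\},\qquad \delta=\alpha\sqrt\rho\,\tilde\varphi.
\]
In each model, $Z$ and $Z'$ are linear functionals of the trajectory under $P$. Under $Q$, these functionals have means $-\theta\alpha$ and $\alpha$. Let the hazard in group $P$ be $e^{\beta Z}$ after time 1.

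The eigenvalues of $\Sigma$ are $\rho(3\pm\sqrt5)/2\ge\rho/3$. We have $\sum_j\bar d_j^{\,2}=2\alpha^2$. Gaussian integration by parts and $|\bar y'|\le1$ give $\sum_jf_j^2\le\beta^2$. Both sums in \eqref{eq_class} are thus at most one, and both models belong to the stated subclass for large $n$. By \eqref{eq_sep}, their values of $\psi$ differ by at least $c\alpha\beta\asymp n^{-(s+r)/4}$.

Reveal $Z$ in group $P$. The distribution of $(Z,\widetilde T)$ does not depend on $\theta$. Condition on these variables in group $P$, and on the visit times in both groups. The readings are then normal with means that do not depend on $\theta$. Their covariance matrices $\Omega_\pm$ are at least $\sigma^2I$, and every entry of $\Omega_+-\Omega_-$ is $O(\rho)$. The sum of the two directed divergences is
\[
\tfrac12\operatorname{tr}\{\Omega_+^{-1}(\Omega_+-\Omega_-)\Omega_-^{-1}(\Omega_+-\Omega_-)\}
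\le\frac{\|\Omega_+-\Omega_-\|_{\mathrm{HS}}^2}{2\sigma^4}.
\]
The number of visits has a finite second moment, so the expectation is $O(\rho^2)=O(1/n)$. The total divergence is bounded, and the two-point bound of Appendix \ref{app_known} applies. \qed

\section{Proof of Theorem \ref{thm_design}}
Choose an interval on which $|\delta''|$ is bounded away from zero, and divide it into $m$ equal open cells $I_1,\dots,I_m$. Let $\chi_k$ be $\delta'$ minus its average over $I_k$, and put
\[
\alpha_k^2=\int_{I_k}\chi_k^2\dd t\ge c\,m^{-3},\qquad
N_k=\alpha_k^{-1}\int_{I_k}\chi_k\dd(M-\mu).
\]
The $N_k$ are independent and normal with unit variance. Their means are zero under $P$ and $\alpha_k$ under $Q$. Since $\chi_k$ integrates to zero, $N_k$ is a linear function of the Brownian bridge on $I_k$. Changing the sign of this bridge preserves $P$ and the trajectory outside $I_k$, and changes the sign of $N_k$.

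(a) Take $m=2K$. At least $K$ cells contain no visit. With sums over these cells, put $\alpha^2=\sum\alpha_k^2$ and $Z=\alpha^{-1}\sum\alpha_kN_k$. Then $c/K\le\alpha\le d$. Under $P$, $Z$ is standard normal and independent of the readings, so the hazards $e^{Z}$ and $e^{-Z}$ give the same distribution of the data. Under $Q$ we have $Z\sim N(\alpha,1)$, and \eqref{eq_sep} gives the claim.

(b) Take $m=K+1$ and $G=\prod_k\operatorname{sign}N_k$. Condition on the randomisation used by the scheme, and fix a possible sequence of readings. This sequence determines the visit times. Its density given $M$ is a product of normal densities and depends on $M$ only through its values at those times.

Some cell contains none of these times. Changing the sign of its bridge preserves the density and changes the sign of $G$. The product of $G$ and the density therefore has mean zero under $P$. This holds for every sequence of readings, so $G$ is a symmetric sign independent of the visit record.

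It follows that the hazards $e^G$ and $e^{-G}$ give the same distribution of the data. With $\Phi$ the standard normal distribution function, their values of $\psi$ differ by
\[
|\bar y(1)-\bar y(-1)|\,\E_QG=|\bar y(1)-\bar y(-1)|\prod_{k=1}^{K+1}\{2\Phi(\alpha_k)-1\}\ge(cK^{-3/2})^{K+1},
\]
after decreasing $c$ if necessary. \qed

\end{document}
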